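# The Update Cost of Near-Optimal Gains in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ATD algorithm of Garcia and Serre imitates the optimal gain matrix of TD(0) while touching only a constant number of stored values per transition. We ask how many values must be touched to imitate this gain with relative error ε on an arbitrary Markov chain with $N$ states. Up to logarithmic factors, the answer is $N$ in the maximum norm and $\min(N,\sqrt N/\varepsilon)$ in the Euclidean norm weighted by the invariant distribution. It falls to $\min(N,1/\varepsilon^2)$ if a small fixed fraction of the weights may be moved. This last bound is attained by a tile-coded extension of ATD. It needs no reversibility, and depends neither on the discount factor nor on the mixing time. Constant cost is impossible.

## 1 INTRODUCTION

TD(0) can be accelerated by multiplying its updates by a gain matrix. The best gain is $\Gamma^*=(I-\gamma P)^{-1}M^{-1}$, where $P$ is the transition matrix and $M$ is the diagonal matrix of the invariant distribution μ. It is dense, so one transition changes the estimated values of all $N$ states.

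Garcia and Serre [6] observed that a dense gain need not be expensive. Their algorithm ATD stores the value function in a redundant form, with one number per state and one number shared by all states. It then applies a dense approximation of $\Gamma^*$ by changing two of these numbers. The approximation is accurate when the chain mixes in about one step. This raises a question: with a well-chosen redundant form, how cheaply can $\Gamma^*$ be approximated on *every* chain?

Existing methods do not answer it. Stochastic Newton–Raphson [4] and source traces [11] maintain a dense matrix and spend at least order $N$ operations per transition. Low-rank corrections [7] remove a few slow modes. Lazy implementations of eligibility traces [19] use the sampled trace instead of $\Gamma^*$. Iterate averaging [13] reaches the optimal asymptotic variance, but leaves the slow mean dynamics of the underlying iterates unchanged.

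The closest results that we know for general chains are the sparse approximate LU factorizations of directed Laplacians of Cohen et al. [3] and the block elimination of Peng and Song [10]. They give preconditioners of nearly linear size, analysed in norms adapted to the construction. These preconditioners are applied by successive substitutions, so a change in one input coordinate may require work at every state.

We determine the cost up to logarithmic factors in three norms. First, we construct cheap gains (section 3). In particular, every matrix $I-\gamma P$ has an approximate *inverse* that is a product of two sparse matrices, with polylogarithmically many entries per state. Secondly, we prove matching lower bounds (section 4). The table gives the mean cost per transition on the worst chain, for small relative error ε and up to absolute constants. A cost of $N+1$ always suffices.

| Norm | Upper bound | Lower bound |
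|---|---|---|
| maximum | $N$ | $N/\log N$ |
| Euclidean, weights μ | $\sqrt N/\varepsilon$ | $\min(N,\sqrt N/\varepsilon)/\log N$ |
| Euclidean, chosen weights $\nu\ge\mu/2$ | $\varepsilon^{-2}\log^5N$ | $\log N+\min(N,\varepsilon^{-2})/\log N$ |

## 2 FACTORED GAIN MATRICES

A fixed policy π defines an irreducible aperiodic chain $P$ on a set $S$ of $N\ge2$ states. The reward $r_n$ is a function of $(s_n,s_{n+1})$, and $V^\pi$ is the value function for a discount factor $0\le\gamma<1$. We put
$$L=I-\gamma P,\qquad G=L^{-1},\qquad \Gamma^*=GM^{-1}.$$

Functions are column vectors and measures are row vectors. The vector $e$ has all entries 1, and $\mathbf 1_A$ is the indicator of $A$. Inequalities are entrywise. For a positive measure ν, let $\|f\|_\nu^2=\sum_s\nu(s)f(s)^2$. On matrices, $\|\cdot\|_\nu$ and $\|\cdot\|_\infty$ are the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

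TD(0) with gain Γ is the iteration
$$V_{n+1}=V_n+\tfrac1n\,\Gamma\,\mathbf 1_{s_n}d_n,\qquad d_n=r_n+\gamma V_n(s_{n+1})-V_n(s_n),\tag{1}$$
started at $V_1=0$. Given a factorization $\Gamma=\sum_j\phi_j\psi_j^T$, with any number of terms, it can be run as
$$V_n=\sum_j\theta_n(j)\phi_j,\qquad \theta_{n+1}(j)=\theta_n(j)+\tfrac1n\psi_j(s_n)d_n .$$
A transition then takes $O(k(s_n)+k(s_{n+1}))$ operations, where
$$k(s)=\#\{j:\phi_j(s)\neq0\}+\#\{j:\psi_j(s)\ne0\}.$$
We call $\max_sk(s)$ the *maximal cost* and $\sum_s\mu(s)k(s)$ the *mean cost*.

It is convenient to work with $\tilde G=\Gamma M$, whose factorizations have the same costs as those of Γ. The *relative gain error* is
$$E=(\Gamma^*-\Gamma)(\Gamma^*)^{-1}=I-\tilde GL.$$
ATD has $\tilde G=I+\frac{\gamma}{1-\gamma}e\mu$, cost at most 4, and error $E=\gamma(P-e\mu)$.

The ODE associated with (1) is $\dot V=-(I-E)(V-V^\pi)$, so it contracts at rate at least $1-\|E\|_\nu$. The same quantity controls the variance, by a standard Lyapunov calculation. Let Σ be the stationary covariance of $\mathbf 1_{s_n}d_n$ at $V=V^\pi$, and let $C^*=\Gamma^*\Sigma\Gamma^{*T}$ be the optimal asymptotic covariance.

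**Proposition 1** *(gain error and variance)*
*If $\|E\|_\nu\le\varepsilon<1/2$, then for every reward function $V_n\to V^\pi$ with probability 1, and $n\,\mathbb E[(V_n-V^\pi)(V_n-V^\pi)^T]\to C^*+\Delta$. The matrix Δ is positive semidefinite, and*
$$\sum_s\nu(s)\Delta(s,s)\le\frac{\varepsilon^2}{1-2\varepsilon}\sum_s\nu(s)C^*(s,s).$$

**Proof:** We use the following case of [2, Theorems 1, 3 and 4]. Consider a linear recursion with stepsize $1/n$, driven by a finite irreducible aperiodic chain, with mean field $-B(V-V^\pi)$. If all eigenvalues of $B$ have real part above $1/2$, the recursion converges with probability 1. Its normalized second moment tends to the solution $C$ of $(B-\frac12I)C+C(B-\frac12I)^T=\Sigma'$, where $\Sigma'$ is the asymptotic covariance of the noise at $V^\pi$.

Here the driving chain is $(s_n,s_{n+1})$ and $B=I-E$. The noise at $V^\pi$ is a martingale difference, so $\Sigma'=(I-E)C^*(I-E)^T$. Hence $\Delta=C-C^*$ solves
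$$(\tfrac12I-E)\Delta+\Delta(\tfrac12I-E)^T=EC^*E^T,$$
and is positive semidefinite. In coordinates orthonormal for ν, taking traces gives $\operatorname{tr}\Delta\le2\varepsilon\operatorname{tr}\Delta+\varepsilon^2\operatorname{tr}C^*$. □

## 3 CONSTRUCTING CHEAP GAINS

### 3.1 Filling

The row $G(z,\cdot)$ records the discounted visits of a unit mass released at $z$. To localize it, we let each state $y$ retain up to $b(y)$ of the mass and pass on only the excess. This is a discounted form of the filling scheme [14], also known as the divisible sandpile [8]. It is related to the push method for PageRank [1].

**Proposition 2** *(filling)*
*For a state $z$ and a row vector $b\ge0$, the equation*
$$u=(\mathbf 1_z^T+\gamma uP-b)^+$$
*has a unique solution, which is continuous and nonincreasing in $b$. The residual $h=\mathbf 1_z^T-uL$ satisfies*
$$0\le h\le b,\qquad he\le1,\qquad u(y)>0\ \Rightarrow\ h(y)=b(y).\tag{2}$$
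*If $b(z)\ge1$ then $u=0$. If $b=0$ then $u=G(z,\cdot)$.*

**Proof:** The right-hand side is a monotone γ-contraction of $u$ in the $\ell_1$ norm. It is 1-Lipschitz and nonincreasing in $b$. This gives the first assertion.

With $v=\mathbf 1_z^T+\gamma uP\geq0$, we have $h=v-(v-b)^+=\min(v,b)$. Also $he=1-(1-\gamma)ue\le1$. This proves (2). The last two statements follow by substitution. □

By monotonicity, $u$ is the least nonnegative vector with $u\ge\mathbf 1_z^T+\gamma uP-b$. It can therefore be computed by linear programming.

One filling per state gives a first extension of ATD. The diagonal part becomes a sparse matrix, and the rank-one part becomes a matrix of low rank.

**Proposition 3** *(invariant weights)*
*For every $P$, γ and $\varepsilon>0$, there is a gain with $\|E\|_\mu\le\varepsilon$ and mean cost at most $1+3\sqrt N/\varepsilon$.*

**Proof:** Let $t=\sqrt N/\varepsilon$. Fill from each $z$ with $b=\mu/(t\mu(z))$. Let $U$ and $H=I-UL$ be the matrices whose rows are the resulting $u$ and $h$. By (2), the support of $U(z,\cdot)$ has μ-measure at most $t\mu(z)$. Thus $U=\sum_z\mathbf 1_zU(z,\cdot)$ has mean cost at most $1+t$.

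Again by (2),
$$\|M^{1/2}HM^{-1/2}\|_F^2=\sum_{z,y}\frac{\mu(z)H(z,y)^2}{\mu(y)}\le\frac1t\sum_{z,y}H(z,y)\le\frac Nt .$$
At most $N/(t\varepsilon^2)=t$ singular values of this matrix exceed ε. So some $H'$ of rank at most $t$ satisfies $\|H-H'\|_\mu\le\varepsilon$. Take $\tilde G=U+H'G$. Then $E=H-H'$, and the term $H'G$ adds at most $2t$ to the cost. □

### 3.2 A multilevel expansion of the optimal gain

To do better, we fill repeatedly with smaller and smaller capacities. Fix a positive measure $c$ and an integer $J\ge1$ with $2^{1-J}\le\min_sc(s)$. For $0\le l<J$, let $m_l=2^{l+1-J}$.

Let $U_l$ and $H_l=I-U_lL$ be obtained by filling from every state with $b=c/m_l$. Then $U_0=0$ and $H_0=I$. Put $U_J=G$ and $H_J=0$, which corresponds to $b=0$. For $0\le l<J$, define
$$W_l=U_{l+1}-U_l,\qquad Q_l=\sum_{i=l}^{J-1}H_0H_1\cdots H_i .$$

**Proposition 4** *(multilevel expansion)*
*The matrices $W_l$ and $Q_l$ are nonnegative, and:*

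*(i) $G=\sum_{l<J}Q_lW_l$ and $W_lL=H_l-H_{l+1}$;*

*(ii) $Q_le\le Je$ and $Q_l(x,z)\le2c(z)/m_l$;*

*(iii) if $l<J-1$ and $W_l(z,y)>0$, then $H_{l+1}(z,y)=c(y)/(2m_l)$.*

**Proof:** Nonnegativity follows from Proposition 2. Let $\Pi_i=H_0\cdots H_i$, so that $\Pi_0=I$ and $\Pi_J=0$.

(i) By telescoping,
$$I=\sum_{i<J}\Pi_i(I-H_{i+1})=\sum_{i<J}\Pi_iU_{i+1}L .$$
Substitute $U_{i+1}=\sum_{l\le i}W_l$ and exchange the sums. The second identity is immediate.

(ii) Each $H_i$ is substochastic, so $\Pi_ie\le e$. Each row of $\Pi_i$ is a combination of rows of $H_i$ with nonnegative weights of sum at most 1. Hence $\Pi_i(x,z)\le c(z)/m_i$. Now sum over $i\ge l$.

(iii) We have $U_{l+1}(z,y)>0$, and (2) applies. □

Properties (ii) and (iii) balance each other. The row $W_l(z,\cdot)$ occupies a set of measure $O(m_l)$, while its coefficients $Q_l(x,z)$ are $O(c(z)/m_l)$. Terms with large supports can therefore be sampled at proportionally low rates.

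### 3.3 Sampling the expansion

The sampling can fail if too much of the moving mass gathers at one state. We measure this with the nonnegative matrix
$$T_c=\sum_{l<J}(I+Q_l)(H_l+H_{l+1}),\qquad T_c\,e\le4J^2e.\tag{3}$$

We use the matrix Bernstein inequality [16, Theorem 1.6], much as in spectral sparsification [15]. Let $X_i$ be independent centred random operators on a Euclidean space of dimension $N$, with $\|X_i\|\le R$. If $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ both have norm at most $v$, then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge\varepsilon\Big)\le2N\exp\Big(-\frac{\varepsilon^2/2}{v+R\varepsilon/3}\Big).\tag{4}$$

**Proposition 5** *(sampling)*
*Suppose that $\nu\ge c$, $\nu e\le1$ and $\nu T_c\le\kappa\nu$, where $\kappa\ge8J^2$. Let $0<\varepsilon\le1$ and $K=6\kappa\varepsilon^{-2}\ln(8N)$. There are sets $A_j\subseteq S$ and row vectors $w_j\ge0$ such that $\tilde G=\sum_j\mathbf 1_{A_j}w_j$ has $\|E\|_\nu\le\varepsilon$ and, for all $s$,*
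$$k(s)\le K\kappa\,\big(1+14\,\nu(s)/c(s)\big).$$

**Proof:** *Step 1: tiles.* Fix $l$ and $z$. Write the column $Q_l(\cdot,z)$ as a positive combination of the indicators of its upper level sets. The coefficients sum to the maximum of the column, which is at most $2c(z)/m_l$.

Partition each level set $D$ into *tiles*. Start from singletons, and merge two parts whenever their union has ν-measure at most $m_l$. At the end, each tile is a singleton or has measure at most $m_l$. At most one tile has measure $\le m_l/2$, so there are at most $1+2\nu(D)/m_l$ tiles. Each tile inherits the coefficient of $D$.

Index all the tiles obtained from this column by $i\in\mathcal I(l,z)$. Denote them by $A_i$ and their coefficients by $\beta_i$. Put $l_i=l$, $z_i=z$ and $\omega_i=\max(1,\nu(A_i)/m_l)$. Summing over $\mathcal I(l,z)$, we get
$$\sum\beta_i\mathbf 1_{A_i}=Q_l(\cdot,z),\qquad \sum\beta_i\nu(A_i)=(\nu Q_l)(z).\tag{5}$$
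The bound on the number of tiles gives $\sum\beta_i\le2(c+\nu Q_l)(z)/m_l$. Since $\omega_i\le1+\nu(A_i)/m_l$,
$$\sum_{i\in\mathcal I(l,z)}\beta_i\omega_i\le\frac{3(\nu+\nu Q_l)(z)}{m_l}.\tag{6}$$
Summing now over all $l$ and $z$, Proposition 4 gives
$$G=\sum_i\beta_i\mathbf 1_{A_i}W_{l_i}(z_i,\cdot),\qquad\sum_i\beta_i\mathbf 1_{A_i}\le J^2e.\tag{7}$$

Let $\xi_i$ be independent Bernoulli variables with means $p_i=\min(1,K\omega_i\beta_i)$, and set
$$\tilde G=\sum_i\frac{\xi_i}{p_i}\,\beta_i\mathbf 1_{A_i}W_{l_i}(z_i,\cdot).$$

*Step 2: the error.* Let $a_i=(H_{l_i}-H_{l_i+1})(z_i,\cdot)$ and $B_i=\mathbf 1_{A_i}a_i$. Then
$$E=\sum_iX_i,\qquad X_i=(1-\xi_i/p_i)\beta_iB_i .$$
Terms with $p_i=1$ vanish. In the others, the scalar multiplying $B_i$ is centred, is bounded in absolute value by $1/(K\omega_i)$, and has variance at most $\beta_i/(K\omega_i)$.

By (2) and $c\le\nu$, we have $\sum_ya_i(y)^2/\nu(y)\le2/m_{l_i}$. Take adjoints with respect to ν. For every function $f$, Cauchy–Schwarz gives
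$$\|B_i^*f\|_\nu^2\le\frac2{m_{l_i}}\Big(\sum_{x\in A_i}\nu(x)f(x)\Big)^2\le2\omega_i\sum_{x\in A_i}\nu(x)f(x)^2,$$
$$\|B_if\|_\nu^2=\nu(A_i)(a_if)^2\le2\nu(A_i)\,\big[(H_{l_i}+H_{l_i+1})f^2\big](z_i).$$

The first inequality shows that $\|X_i\|_\nu\le\sqrt2/K$. Together with (7), it also gives
$$\sum_i\mathbb E\|X_i^*f\|_\nu^2\le\frac{2J^2}K\|f\|_\nu^2 .$$
The second inequality, with (5) and $\omega_i\ge1$, gives
$$\sum_i\mathbb E\|X_if\|_\nu^2\le\frac2K\sum_l\nu Q_l(H_l+H_{l+1})f^2\le\frac2K\,\nu T_cf^2\le\frac{2\kappa}K\|f\|_\nu^2 .$$
Thus (4) applies with $v+R\varepsilon/3\le3\kappa/K$, and $\Pr(\|E\|_\nu\ge\varepsilon)\le1/4$.

*Step 3: the cost.* For each $s$, merge the retained terms with tile $\{s\}$ into a single term. All tiles that are not singletons have $\omega_i=1$. By (7), the expected number of these that are retained and contain $s$ is at most $KJ^2$.

Next we count the retained terms whose row vector is nonzero at $s$. For $l<J-1$, Proposition 4(iii) bounds the indicator of $W_l(z,s)>0$ by $2m_lH_{l+1}(z,s)/c(s)$. By (6), these levels contribute in expectation at most
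$$\frac{6K}{c(s)}\sum_l\big[(\nu+\nu Q_l)H_{l+1}\big](s)\le6K\kappa\,\frac{\nu(s)}{c(s)} .$$
The last level has $m_{J-1}=1$, so by (6) it contributes at most $3K(1+J)\le K\kappa$. The total expectation is at most $7K\kappa\,\nu(s)/c(s)$, and merging cannot increase this count.

A sum of independent Bernoulli variables with mean at most $t$ exceeds $2t$ with probability at most $\exp(-t/3)$. We apply this to the $2N$ counts above, each with $t\ge K$. The total failure probability is below $1/4$. Since $1+2KJ^2\le K\kappa$, the error bound and the cost bound hold together with probability at least $1/2$. □

### 3.4 The tiled ATD algorithm

It remains to find weights with $\nu T_c\le\kappa\nu$. The invariant distribution need not have this property, because filling does not preserve it. We therefore move a little weight to the states where mass gathers. Such changes of density are a classical device in operator theory [18].

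**Proposition 6** *(tiled ATD)*
*Let $0<\varepsilon,\delta\le1/2$ and $J=1+\lceil\log_2(2N/\delta)\rceil$.*

*(i) For every $P$ and γ, there are a probability distribution $\nu\ge(1-\delta)\mu$ and a gain with $\|E\|_\nu\le\varepsilon$ whose maximal cost is at most*
$$k_0=\frac{5760\,J^4\ln(8N)}{\delta^2\varepsilon^2}.$$

*(ii) If only a mean cost of at most $2k_0$ is required, such a distribution and gain can be computed from $P$ and γ in randomized polynomial time.*

**Proof:** Let $\kappa=8J^2/\delta$ and $c_0=(1-\delta)\mu+\frac{\delta}{2N}e^T$. Then $k_0=15K\kappa$. Every $c\ge c_0$ satisfies $\min_s c(s)\ge2^{1-J}$.

(i) Consider the map $c\mapsto c_0+cT_c/\kappa$ on the compact convex set $\{c\ge c_0,\ ce\le1\}$. It is continuous by Proposition 2. It maps the set into itself, since by (3) each image has mass at most $(1-\delta/2)+\delta/2$. Brouwer's theorem gives a fixed point ν, and this point satisfies $\nu T_\nu\le\kappa\nu$. Proposition 5 with $c=\nu$ gives $k(s)\le15K\kappa$.

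(ii) Take $c=c_0$ and $\nu=c_0(I-T_{c_0}/\kappa)^{-1}$. By (3), the Neumann series converges, with $\nu\ge c_0$ and $\nu e\le1$. Also $\nu T_{c_0}\le\kappa\nu$. Since $\mu\le2c_0$, Proposition 5 gives a mean cost of at most $29K\kappa$. The construction uses at most $NJ$ linear programs, matrix arithmetic, and sampling from at most $JN^3$ tiles.

In both cases we finally normalize ν. This can only increase its entries, and it leaves the operator norm unchanged. □

The resulting algorithm is
$$V_n(s)=\sum_{j:\,s\in A_j}\theta_n(j),\qquad\theta_{n+1}(j)=\theta_n(j)+\frac{w_j(s_n)}{n\,\mu(s_n)}\,d_n .$$
ATD has exactly this form, with the singletons and the whole of $S$ as its tiles. Tiles of intermediate sizes allow the same scheme to handle every chain.

The tiles do not depend on the rewards. By Proposition 1, for $\varepsilon<1/2$ and every reward function, the asymptotic ν-weighted mean squared error is within a factor $1+\varepsilon^2/(1-2\varepsilon)$ of the optimum. For the original weights we obtain
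$$\lim_n n\,\mathbb E\|V_n-V^\pi\|_\mu^2\le\sum_s\mu(s)C^*(s,s)+\frac{\varepsilon^2}{(1-\delta)(1-2\varepsilon)}\max_sC^*(s,s).$$

Moreover, $\nu(s)\ge\delta/(2N)$ implies $\|E^t\|_\infty\le\sqrt{2N/\delta}\;\varepsilon^t$. For fixed δ, value iteration for π preconditioned by $\tilde G$ therefore halves its maximum error in $O(\log N)$ sweeps, whatever $P$ and γ.

## 4 LOWER BOUNDS

The bounds of this section apply to all factorizations, with arbitrary real coefficients and any number of terms. All the examples have uniform μ. The mean cost is then the total number of nonzero entries in the factors, divided by $N$.

### 4.1 Dependence on the norm and on the accuracy

We show that an accurate gain reveals many bits of $P$, while a cheap gain can encode only a few. We use Warren's theorem [17], in the form that allows zero signs [12]. If $m\ge t$, then $m$ real polynomials of degree at most $D$ in $t$ variables take at most $(C_0Dm/t)^t$ sign patterns in $\{-,0,+\}^m$, where $C_0$ is an absolute constant.

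**Proposition 7** *(three lower bounds)*
*Let $N\ge4$ be even, $0<\varepsilon\le1/600$ and $\gamma\ge1-1/(2N)$. Each statement below holds for some symmetric irreducible aperiodic $P$ on $N$ states, with an absolute implied constant.*

*(i) If $\|E\|_\infty\le\varepsilon$, the mean cost is $\Omega(N/\ln N)$.*

*(ii) If $\|E\|_\mu\le\varepsilon$, the mean cost is $\Omega(\min(N,\sqrt N/\varepsilon)/\ln N)$.*

*(iii) If $\|E\|_\nu\le\varepsilon$ for some probability distribution $\nu\ge\mu/2$, the mean cost is $\Omega(\min(N,\varepsilon^{-2})/\ln N)$.*

**Proof:** *Step 1: a family of chains.* Take a connected bipartite graph on $S=X\cup Y$, with $p=|X|\ge N/2$, in which each $x\in X$ has a set $Y_x$ of $q$ neighbours. On each edge choose
$$P(x,y)=P(y,x)\in\Big\{\frac1{4N},\frac2{4N}\Big\},$$
and put the remaining probability on the diagonal. This defines $2^{pq}$ chains. For $x\in X$,
$$0<L(x,x)\le\frac qN,\qquad\sum_{s\in S}|L(x,s)|\le\frac{3q}{2N}.\tag{8}$$

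Suppose that each of these chains has a gain of the required accuracy and of mean cost at most $k$. Then $\tilde G=(I-E)G$ is invertible, and
$$\tilde G^{-1}=L+LE',\qquad E'=(I-E)^{-1}-I .$$
In the relevant norm, $\|E'\|\le2\varepsilon$.

*Step 2: choice of the graph.* In each case we choose the graph so that
$$\eta:=\sum_{x\in X}\sum_{y\in Y_x}|(LE')(x,y)|\le\frac{pq}{64N}.\tag{9}$$

For (i), take the complete bipartite graph with $p=q=N/2$. Then (8) gives $\eta\le3\varepsilon pq/N$, which implies (9).

For (ii), take the complete bipartite graph with $q=\min(N/2,\lfloor\sqrt N/(400\varepsilon)\rfloor)$ and $p=N-q$. We have $(LE')_{XY}=L_{XX}E'_{XY}+L_{XY}E'_{YY}$. The block $L_{XX}$ is diagonal, $\|E'_{XY}\|_F\le2\varepsilon\sqrt q$, and $\|L_{XY}\|_F\le\sqrt{pq}/(2N)$. Hence
$$\eta\le\sqrt{pq}\;\|(LE')_{XY}\|_F\le\frac{pq}N\Big(\frac{2\varepsilon q}{\sqrt p}+\varepsilon\Big)\le\frac{pq}N\Big(\frac{2\sqrt2}{400}+\frac1{600}\Big),$$
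which implies (9).

For (iii), let $X$ and $Y$ be copies of $\mathbb Z/p\mathbb Z$, with $p=N/2$. Let $Y_x=\{x+1,\dots,x+q\}$, where $q=\min(p,\lfloor(400\varepsilon)^{-2}\rfloor)\ge2$. On row vectors, use the dual norm $|v|=(\sum_s v(s)^2/\nu(s))^{1/2}$. By (8) and $\nu(s)\ge1/(2N)$,
$$|L(x,\cdot)E'|\le2\varepsilon\sqrt{2N}\,\frac{3q}{2N}=\frac{6\varepsilon q\sqrt p}N .$$
Since $\sum_x\nu(Y_x)\le q$, two applications of Cauchy–Schwarz give
$$\eta\le\frac{6\varepsilon q\sqrt p}N\sum_x\sqrt{\nu(Y_x)}\le6\varepsilon\sqrt q\;\frac{pq}N,$$
which implies (9).

*Step 3: decoding.* Guess that the edge $(x,y)$ has the larger of its two possible probabilities exactly when $\tilde G^{-1}(x,y)<-3\gamma/(8N)$. A wrong guess contributes at least $\gamma/(8N)\ge1/(16N)$ to η. By (9), at most $pq/4$ guesses are wrong.

By Hoeffding's inequality, a given list of guesses is this accurate for at most a fraction $\exp(-pq/8)$ of the chains. At least $\exp(pq/8)$ different lists must therefore occur.

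*Step 4: counting.* Let $t=\lfloor Nk\rfloor$. If $t>pq$, then $k>q/2$ and we are done. Otherwise write $\tilde G=\Phi\Psi^T$, where Φ and Ψ are $N\times t$ matrices with at most $t$ nonzero entries in total. These entries lie in one of $\binom{2Nt}{t}\le(6N)^t$ sets of positions.

Fix the positions. The guess on $(x,y)$ is determined by the sign of
$$\det\tilde G\cdot\Big((\operatorname{adj}\tilde G)(x,y)+\frac{3\gamma}{8N}\det\tilde G\Big),$$
which is a polynomial of degree at most $4N$ in the $t$ entries. By Warren's theorem, at most $(24C_0N^4)^t$ lists occur in all. Hence $t=\Omega(pq/\ln N)$, and $k=\Omega(q/\ln N)$. □

Part (ii) shows that the change of weights in Proposition 6 cannot be avoided. At a fixed small accuracy, moving one percent of the weight lowers the worst-case cost from about $\sqrt N$ to a power of $\log N$.

### 4.2 Constant cost is impossible

Proposition 7(iii) still allows a cost that depends only on ε. A cycle excludes this. The proof adds up one constraint per scale, as in lower bounds for superconcentrators [5] and partial sums [9].

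**Proposition 8** *(the cycle)*
*Let $N\ge4$ be a power of two and $\gamma\ge1-1/(4N)$. On $\mathbb Z/N\mathbb Z$, let $P(x,x)=P(x,x+1)=1/2$. If $\|E\|_\nu\le1/4$ for some probability distribution $\nu\ge\mu/2$, the mean cost is at least $\frac14\log_2N$.*

**Proof:** We have $(Lf)(x)=(1-\gamma/2)(f(x)-\zeta f(x+1))$, where $\zeta=\gamma/(2-\gamma)\ge1-1/(2N)$.

Fix $r\in\{1,2,4,\dots,N/2\}$ and let $d=N/r$. Let $X$ and $Z$ be independent uniformly random residue classes modulo $r$. The points $z_1,\dots,z_d$ of $Z$ cut the cycle into arcs $A_j=\{z_j-r+1,\dots,z_j\}$. Each arc $A_j$ contains exactly one point $x_j$ of $X$.

Define $g_j(z_j-i)=\zeta^i$ for $0\le i<r$, and $g_j=0$ outside $A_j$. Then $1/2\le g_j\le1$ on $A_j$, and $Lg_j$ is supported on $Z$. Thus $(I-E)g_j=\tilde GLg_j$ is a combination of the columns of $\tilde G$ indexed by $Z$. If we define the $d\times d$ matrix $F(i,j)=(Eg_j)(x_i)/g_j(x_j)$, it follows that
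$$\operatorname{rank}\tilde G_{XZ}\ge\operatorname{rank}(I-F)\ge d-\|F\|_F^2 .$$
The last inequality holds because $F$ acts as the identity on the kernel of $I-F$.

Averaging over $X$ for fixed $Z$,
$$\mathbb E\|F\|_F^2\le4d\sum_j\|Eg_j\|_\mu^2\le8d\sum_j\|Eg_j\|_\nu^2\le\frac d2\sum_j\nu(A_j)=\frac d2 .$$
The expected rank of $\tilde G_{XZ}$ is therefore at least $N/(2r)$.

Now consider a factorization of $\tilde G$ in which the two factors of term $j$ have supports of sizes $a_j$ and $b_j$. This term contributes to $\tilde G_{XZ}$ only if the first support meets $X$ and the second meets $Z$. That event has probability at most $\min(1,a_jb_j/r^2)$. Hence
$$\frac N2\le\sum_j\min\Big(r,\frac{a_jb_j}r\Big).$$
Summing over the $\log_2N$ values of $r$ gives two geometric series for each $j$, so
$$\frac N2\log_2N\le4\sum_j\sqrt{a_jb_j}\le2\sum_j(a_j+b_j).$$
The last sum is $N$ times the mean cost. □

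## 5 CONCLUSION

The factored implementation behind ATD extends to every irreducible aperiodic finite chain. With polylogarithmically many operations per transition, a tile coding reproduces the optimal gain to any fixed relative accuracy, uniformly in the discount factor. The accuracy has to be measured with slightly modified weights. The invariant weights require about $\sqrt N$ operations on the worst chain, and the maximum norm requires about $N$.

Like $\Gamma^*$, and unlike the gain of ATD, our gains depend on $P$. The results concern the cost of applying a fixed gain, and we have not studied how to learn the tiles along a trajectory. The constants are large, and we make no claim about practical performance. The exact power of the logarithm, which lies between 1 and 5, remains open.
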